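# One Schur Product is Enough: Why is the GLU Kernel Better Conditioned?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Xu, Yang, Wen and Huang (2026) explain the fast training of Gated Linear Units by a spectral theorem. For Gaussian inputs in dimension $d$, gating a two-layer ReLU network improves the condition number of its neural tangent kernel by a factor of order $d$. Their argument truncates the kernels and applies several limit theorems of random matrix theory. We give a one-page proof for the exact kernels. The gated kernel is a single Hadamard product, and Schur's inequality, applied once to each factor, controls both ends of its spectrum. The remaining tools are Gershgorin's theorem and union bounds. Our estimates are two-sided, so they also settle a discrepancy of a factor $d$ between the original statement and its appendix, in favor of the appendix.

## 1. Introduction

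Many current language models use a gated feed-forward block (Dauphin et al., 2017; Shazeer, 2020), which multiplies the usual activation by a linear function of the input:

$$\mathrm{GLU}_\phi(\mathbf x)=(\mathbf P\mathbf x)\odot\phi(\mathbf W\mathbf x).$$

Lyu et al. (2026) study this block through the neural tangent kernel (NTK). Their Theorem 3.1 compares the NTK matrices $\mathbf K$ and $\tilde{\mathbf K}$ of two-layer ReLU and ReGLU networks of width $m$, on $n>d+1$ Gaussian inputs in $\mathbb R^d$. It says that the gate divides the largest eigenvalue by about $d$ and, in the high-dimensional limit, does not lower the smallest one.

They observe that $\tilde{\mathbf K}$ is approximately the Hadamard product of $\mathbf K$ with the data Gram matrix. They then truncate a Taylor series, multiply out the product, and study each summand. This calls on the Marchenko–Pastur law, the BBP transition, and spectral theorems for kernel random matrices in the proportional and quadratic regimes. We know of no other proof. *How much of this machinery does the theorem need?*

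**None of it is needed if the product is left intact.** Schur's inequality confines the spectrum of a Hadamard product using the spectrum of either factor. The data factor bounds the largest eigenvalue, and the kernel factor bounds the smallest.

**The printed statement needs one correction.** Theorem 3.1 of Lyu et al., which is labeled informal, gives largest eigenvalues $O(mn/d)$ and $O(mn/d^2)$, and condition numbers $O(n/d)$ and $O(n/d^2)$. These four bounds are false: each is too small by a factor $d$. The formal version, their Propositions B.6 and B.9, has largest eigenvalues $\Theta(mn)$ and $\Theta(mn/d)$, and hence condition numbers $\Theta(n)$ and $\Theta(n/d)$. This is the version we prove. The gain from gating is the same in both.

The contributions are as follows.

- We prove all three parts of the theorem by a short elementary argument, for the exact kernels as well as the truncated ones (Sec. 3.2 and 3.3).
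- The same argument bounds the gain from gating on arbitrary normalized data (Sec. 3.4).
- In a supplement that the main proof does not use, we show that the smallest eigenvalues differ by at least $m/40$ for $n\le d^{3-\varepsilon}$. We also show that the printed exponents hold for the bulk of the spectrum when $d^2=O(n)$ (App. B).

The individual tools are known, and App. A credits their earlier uses.

## 2. Preliminary

We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean or operator norm, and $\succeq$ for the positive semidefinite order. Limits are taken as $d\to\infty$, and $x\sim y$ means $x/y\to1$.

### 2.1 Neural Tangent Kernel (NTK)

As in Lyu et al., the NTK matrix (Jacot et al., 2018) of a model $z$ is averaged over the initial parameters:

$$K_{ij}=\mathbb E_{\boldsymbol\theta}\langle\nabla_{\boldsymbol\theta}z(\mathbf x_i),\nabla_{\boldsymbol\theta}z(\mathbf x_j)\rangle .$$

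Its condition number is $\kappa(\mathbf K)=\lambda_{\max}(\mathbf K)/\lambda_{\min}(\mathbf K)$.

### 2.2 The Arc-cosine Kernel

Let $\phi(x)=\max\{0,x\}$. For standard Gaussians $g,g'$ with correlation $\rho$, the formulas of Cho and Saul (2009) read

$$\mathbb E[\phi(g)\phi(g')]=a(\rho):=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{2\pi},\qquad 
\mathbb E[\phi'(g)\phi'(g')]=a'(\rho)=\frac{\pi-\arccos\rho}{2\pi}.$$

Write $a(\rho)=\sum_{k\ge0}a_k\rho^k$. Then $a_0=\frac1{2\pi}$ and $a_1=\frac14$. Since $a''(\rho)=\frac1{2\pi}(1-\rho^2)^{-1/2}$, the remaining coefficients are positive for even $k$ and zero for odd $k$. Letting $\rho\uparrow1$ gives $\sum a_k=\sum ka_k=\frac12$. In particular, the series for $a$ and $a'$ converge absolutely on $[-1,1]$.

### 2.3 Schur's Inequality

The Schur product theorem says that $\mathbf A,\mathbf B\succeq0$ implies $\mathbf A\odot\mathbf B\succeq0$ (Schur, 1911). Suppose that every diagonal entry of $\mathbf B$ equals $b$, so that $\mathbf I\odot\mathbf B=b\mathbf I$. Applying the theorem to $\mathbf A-\lambda_{\min}(\mathbf A)\mathbf I$ and to $\lambda_{\max}(\mathbf A)\mathbf I-\mathbf A$ gives Schur's inequality:

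$$b\,\lambda_{\min}(\mathbf A)\,\mathbf I\;\preceq\;\mathbf A\odot\mathbf B\;\preceq\;b\,\lambda_{\max}(\mathbf A)\,\mathbf I.\tag{1}$$

## 3. Conditioning in the Kernel Regime: One Product Controls Both Ends of the Spectrum

In this section we write the gated kernel exactly as a Hadamard product, state the theorem, and prove it.

### 3.1 The Gate Gains a Factor of the Dimension

**Problem setup.** The ReLU and ReGLU models are

$$z(\mathbf x)=\mathbf V\phi(\mathbf W\mathbf x),\qquad \tilde z(\mathbf x)=\mathbf V[(\mathbf P\mathbf x)\odot\phi(\mathbf W\mathbf x)],$$

with $\mathbf W,\mathbf P\in\mathbb R^{m\times d}$ and $\mathbf V\in\mathbb R^{1\times m}$. Under LeCun initialization the entries are independent centered Gaussians, of variance $1/d$ in $\mathbf W,\mathbf P$ and $1/m$ in $\mathbf V$.

Put $t_i=\|\mathbf x_i\|^2/d$ and $\mathbf T=\operatorname{diag}(t_i)$. Let $\mathbf U$ have rows $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$, and let $\mathbf G=\mathbf U\mathbf U^\top$ be the matrix of cosines. Let $\mathbf G_k$ be its $k$-th entrywise power, with $\mathbf G_0=\mathbf 1\mathbf 1^\top$. Every $\mathbf G_k$ is positive semidefinite with unit diagonal.

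**An exact factorization.** Fix $i,j$ and let $\rho=G_{ij}$, so that $\mathbf x_i^\top\mathbf x_j=d\sqrt{t_it_j}\,\rho$. Differentiating the models and using Sec. 2.2 gives one term for each weight matrix:

$$K_{ij}=\sqrt{t_it_j}\,\big[\underbrace{m\,a(\rho)}_{\mathbf V}+\underbrace{d\rho\,a'(\rho)}_{\mathbf W}\big],\qquad
\tilde K_{ij}=t_it_j\,\rho\,\big[\underbrace{m\,a(\rho)}_{\mathbf V}+\underbrace{d\rho\,a'(\rho)}_{\mathbf W}+\underbrace{d\,a(\rho)}_{\mathbf P}\big].$$

Set $c_k=(m+kd)a_k$ and $\tilde c_k=c_k+da_k$. Then $\mathbf K=\mathbf T^{1/2}\mathbf F\mathbf T^{1/2}$ and $\tilde{\mathbf K}=\mathbf T\tilde{\mathbf F}\mathbf T$, where

$$\mathbf F=\sum_{k\ge0}c_k\mathbf G_k,\qquad \tilde{\mathbf F}=\mathbf G\odot\mathbf H,\qquad \mathbf H=\sum_{k\ge0}\tilde c_k\mathbf G_k\succeq\mathbf F.\tag{2}$$

The diagonal entries of $\mathbf F$ equal $(m+d)/2$. Those of $\mathbf H$ and $\tilde{\mathbf F}$ equal $(m+2d)/2$.

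The matrices $\mathbf F$ and $\tilde{\mathbf F}$ are the two kernels with each $\|\mathbf x_i\|^2$ replaced by $d$. Lyu et al. also make this replacement when they pass to the limit, before comparing the smallest eigenvalues.

**Theorem 3.1.** *Let the inputs be i.i.d. standard Gaussian vectors in $\mathbb R^d$. Let $d=O(m)$ and $d+1<n\le d^p$ for an arbitrary fixed $p$. With probability tending to one, the following hold.*

*1) The largest eigenvalues satisfy*

$$\lambda_{\max}(\mathbf K)=\Theta(mn),\qquad\lambda_{\max}(\tilde{\mathbf K})=\Theta(mn/d).$$

*2) Both smallest eigenvalues are $\Theta(m)$, and*

$$\lambda_{\min}(\tilde{\mathbf K})\sim\lambda_{\min}(\tilde{\mathbf F})>\lambda_{\min}(\mathbf F)\sim\lambda_{\min}(\mathbf K).$$

*3) The condition numbers satisfy*

$$\kappa(\mathbf K)=\Theta(n),\qquad\kappa(\tilde{\mathbf K})=\Theta(n/d).$$

### 3.2 Proof of Theorem 3.1

**1) Bounds for arbitrary inputs.** A sum of positive semidefinite matrices dominates each of its terms. So $\mathbf F\succeq c_0\mathbf 1\mathbf 1^\top$, and also $\lambda_{\max}(\mathbf F)\le\operatorname{Tr}\mathbf F$. Hence

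$$\frac{m}{2\pi}\,n\le\lambda_{\max}(\mathbf F)\le\frac{m+d}{2}\,n.\tag{3}$$

Likewise $\tilde{\mathbf F}\succeq\tilde c_0\mathbf G$. Together with (1) for $(\mathbf A,\mathbf B)=(\mathbf G,\mathbf H)$, this gives

$$\frac{m+d}{2\pi}\,\|\mathbf G\|\le\lambda_{\max}(\tilde{\mathbf F})\le\frac{m+2d}{2}\,\|\mathbf G\|.\tag{4}$$

Now exchange the two factors. For every $k$,

$$c_k\lambda_{\min}(\mathbf G_k)\le\lambda_{\min}(\mathbf F)\le\lambda_{\min}(\mathbf H)\le\lambda_{\min}(\tilde{\mathbf F})\le\frac{m+2d}{2}.\tag{5}$$

The first two inequalities come from (2). The third is (1) for $(\mathbf A,\mathbf B)=(\mathbf H,\mathbf G)$. The last compares $\lambda_{\min}$ with a diagonal entry.

**2) Three facts about Gaussian inputs.** Let $\delta=(\log d)/\sqrt d$. We claim that, with probability tending to one,

$$\max_i|t_i-1|\le\delta,\qquad\max_{i\ne j}|G_{ij}|\le\delta,\qquad\frac nd\le\|\mathbf G\|\le\frac{36n}{d}.\tag{6}$$

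The chi-square tail bound gives $\Pr(|t_i-1|>\delta)\le2e^{-d\delta^2/8}$ (Wainwright, 2019, Example 2.11). Since $t_i$ has mean one and is independent of $\mathbf u_i$, Jensen's inequality gives, for every unit vector $\mathbf y$,

$$\mathbb E\,e^{d(\mathbf u_i^\top\mathbf y)^2/4}\le\mathbb E\,e^{(\mathbf x_i^\top\mathbf y)^2/4}=\sqrt2.\tag{7}$$

Thus $\Pr(|G_{ij}|>\delta)\le\sqrt2e^{-d\delta^2/4}$ for $i\neq j$. As $d\delta^2=\log^2d$ and $n\le d^p$, a union bound proves the first two claims.

For the third, take a $\frac12$-net of the unit sphere with at most $5^d$ points. Then $\|\mathbf U\|\le2\max_{\mathbf y}\|\mathbf U\mathbf y\|$, where $\mathbf y$ runs over the net (Vershynin, 2018, Sec. 4.2 and 4.4). By (7) and independence, the probability that $d\|\mathbf U\mathbf y\|^2>9n$ at some net point is at most $5^d(\sqrt2e^{-9/4})^n\le(3/4)^n$. Outside this event, $\|\mathbf G\|=\|\mathbf U\|^2\le36n/d$. The lower bound holds because $\mathbf G$ has trace $n$ and rank at most $d$.

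**3) Combining the bounds.** Assume (6). The matrices $\mathbf K$ and $\tilde{\mathbf K}$ have the same eigenvalues as $\mathbf F^{1/2}\mathbf T\mathbf F^{1/2}$ and $\tilde{\mathbf F}^{1/2}\mathbf T^2\tilde{\mathbf F}^{1/2}$. Their ordered eigenvalues therefore agree with those of $\mathbf F$ and $\tilde{\mathbf F}$ up to factors $1+O(\delta)$. Part 1 now follows from (3) and (4).

Fix an even $k>2p$. The off-diagonal entries in a row of $\mathbf G_k$ sum to at most $n\delta^k\to0$, so Gershgorin's theorem gives $\mathbf G_k\succeq\frac12\mathbf I$ for large $d$. Since $c_k\ge a_km$ and $a_k>0$, every term of (5) is $\Theta(m)$. The second inequality in (5) is strict, because $\mathbf H-\mathbf F\succeq da_k\mathbf G_k\succ0$. This proves part 2. Dividing part 1 by part 2 gives part 3. ∎

### 3.3 Scope of the Theorem

**The hypotheses.** The condition $d=O(m)$ is the wide-network setting of Lyu et al. The range $n\le d^p$ contains both regimes in which they take limits, $n=\Theta(d)$ and $n=\Theta(d^2)$.

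For the exact kernels, a polynomial bound on $n$ is necessary. Suppose that $n$ grows faster than every power of $d$. Fix $k$ and keep only $n'=2(d+1)^k$ samples, which can only raise $\lambda_{\min}$. The matrices $\mathbf G_0,\dots,\mathbf G_k$ then have a common null space of dimension at least $n'/2$. The compression of $\mathbf F$ to that space has trace at most $n'\sum_{j>k}c_j$. Hence $\lambda_{\min}(\mathbf K)\le(2+o(1))\sum_{j>k}c_j$ for every $k$, so $\lambda_{\min}(\mathbf K)=o(m)$.

**The truncated kernels.** Substituting $\mathbf I$ for each $\mathbf G_k$ with $k\ge2$ in $\mathbf F$ and $\mathbf H$ gives exactly the approximate kernels in Proposition B.1 of Lyu et al. Step 1 uses only that these matrices are positive semidefinite with unit diagonal, so Theorem 3.1 holds for the approximate kernels as well. For them the Gershgorin step is unnecessary. Once the squared norms are replaced by $d$, only the estimate of $\|\mathbf G\|$ is used, and it needs no upper bound on $n$.

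### 3.4 An Intuitive View: The Gate Shifts the Series

By (2), the gate turns each $\mathbf G_k$ into $\mathbf G_{k+1}$. By (1),

$$\lambda_{\min}(\mathbf G_k)\le\lambda_{\min}(\mathbf G_{k+1})\le\lambda_{\max}(\mathbf G_{k+1})\le\lambda_{\max}(\mathbf G_k),\tag{8}$$

so the shift never widens the spectrum of a term. The factor $d$ comes from the first term: $\mathbf G_0$ puts its whole trace on one direction, while $\mathbf G_1$ can spread it over $d$ directions.

This does not depend on Gaussianity. For any inputs of norm $\sqrt d$ with $\mathbf K$ nonsingular, (3)–(5) give

$$\frac{\kappa(\tilde{\mathbf K})}{\kappa(\mathbf K)}\le\pi\Big(1+\frac{2d}{m}\Big)\frac{\|\mathbf G\|}{\operatorname{Tr}\mathbf G}.$$

**Up to a constant, gating improves the condition number by at least the effective rank of the data.**

## 4. Conclusion

The conditioning advantage of ReGLU follows from one exact factorization and two uses of Schur's inequality. Randomness serves only to control the input norms, the pairwise cosines and the norm of the Gram matrix. No limiting spectral law is needed.

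# Appendix

## A. Related Works

Three lines of work bear on this paper: kernels of gated networks, elementary bounds on NTK spectra, and kernel random matrices.

### A.1 Kernels of Gated Networks

Choraria et al. (2022) and Wu et al. (2022) computed NTKs of networks with Hadamard products and studied their spectral bias. The comparison of condition numbers is due to Lyu et al. (2026). So are the kernel formulas in Sec. 3.1 and the approximate Hadamard relation, of which (2) is the exact form. What we add is that the comparison can be read off this product without expanding it.

### A.2 Elementary Bounds on NTK Spectra

Oymak and Soltanolkotabi (2020, Sec. 6.4) used both sides of Schur's inequality to bound Jacobians of shallow networks, and used Hermite expansions to bound the smallest eigenvalue. Nguyen et al. (2021, Theorem 3.2) handled polynomially many samples by applying Gershgorin's theorem to one high Hadamard power. Our lower bound on $\lambda_{\min}(\mathbf F)$ is their argument. Murray et al. (2023, Theorems 4.1 and 4.3) bounded the top eigenvalue through the first terms of the power series, as we do in (3) and in the left half of (4). These three papers treat ungated networks.

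### A.3 Kernel Random Matrices

Lyu et al. rely on El Karoui (2010) and Pandit et al. (2024) for the Hadamard square of a Wishart matrix. Our proof of Theorem 3.1 uses no result of this kind. The supplement below uses one, Lemma B.1, which we prove in full. Its first part is due to Ghorbani et al. (2021, Proposition 3), and our proof is a condensed form of their skeleton argument. Its second part is a weak form of the Marchenko–Pastur law for Gegenbauer matrices (Misiakiewicz, 2022; Lu and Yau, 2022), obtained by the classical count of non-crossing partitions.

## B. Two Refinements of Theorem 3.1

This section goes beyond the theorem. We first separate the smallest eigenvalues by a gap large enough to survive the fluctuations of the input norms. We then determine what remains true of the printed exponents.

We keep the hypotheses of Theorem 3.1 and work on the event (6). Error terms are understood in probability. By step 3 of Sec. 3.2, it suffices to treat $\mathbf F$ and $\tilde{\mathbf F}$.

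### B.1 A Moment Estimate

We use the normalized Gegenbauer polynomials

$$q_2(\rho)=\frac{d\rho^2-1}{d-1},\qquad q_3(\rho)=\frac{(d+2)\rho^3-3\rho}{d-1},\qquad q_4(\rho)=\frac{(d+2)(d+4)\rho^4-6(d+2)\rho^2+3}{d^2-1}.$$

The addition theorem (Atkinson and Han, 2012, Ch. 2) states that

$$q_k(\mathbf u^\top\mathbf u')=\frac1N\sum_{s=1}^NY_s(\mathbf u)Y_s(\mathbf u').$$

Here the $Y_s$ are a basis of the spherical harmonics of degree $k$, orthonormal for the uniform probability measure, and $N=\Theta(d^k)$. Hence $\mathbf Q_k:=(q_k(G_{ij}))_{ij}$ is positive semidefinite. Moreover, for uniform $\mathbf u$ and unit vectors $\mathbf y,\mathbf y'$,

$$\mathbb E_{\mathbf u}\big[q_k(\mathbf y^\top\mathbf u)\,q_k(\mathbf u^\top\mathbf y')\big]=q_k(\mathbf y^\top\mathbf y')/N.\tag{9}$$

The explicit formulas give

$$\mathbf G_2=\tfrac{d-1}{d}\mathbf Q_2+\tfrac1d\mathbf G_0,\qquad\mathbf G_3=\tfrac{d-1}{d+2}\mathbf Q_3+\tfrac3{d+2}\mathbf G,\qquad\mathbf G_4\preceq\mathbf Q_4+\tfrac6d\mathbf G_2.\tag{10}$$

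**Lemma B.1.** *Fix $k\in\{2,3,4\}$ and $\varepsilon>0$.*

*1) If $n\le d^{k-\varepsilon}$, then $\|\mathbf Q_k-\mathbf I\|=o(1)$.*

*2) In general, all but $o(n)$ eigenvalues of $\mathbf Q_k$ are at most $5M$, where $M=\max\{1,n/N\}$.*

*Proof.* Fix $\ell$. Give a cyclic word $(i_1,\dots,i_\ell)$ in the letters $1,\dots,n$ the weight $\mathbb E\prod_{s}q_k(G_{i_si_{s+1}})$, where $i_{\ell+1}=i_1$. By (7) and the explicit formulas, each fixed $L^s$ norm of $q_k(G_{12})$ is $O(N^{-1/2})$. By Hölder's inequality, a word of length $\ell$ with no equal neighbors has weight $O(N^{-\ell/2})$.

Take a word with $r$ distinct letters. While it has length at least two, apply either of the following moves if possible.

- Merge two equal neighbors. This preserves the weight, since $q_k(1)=1$.
- Delete a letter that occurs only once. By (9), this extracts a factor $1/N$.

If the process ends at length one, the original weight is exactly $N^{1-r}$. Otherwise it ends at a word with no equal neighbors in which each of the $r'$ remaining letters occurs at least twice. That word has length at least $2r'$, so its weight is $O(N^{-r'})$, and the original weight is $O(N^{-r})$.

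**1)** Let $\ell$ be even. Then $\mathbb E\operatorname{Tr}(\mathbf Q_k-\mathbf I)^\ell$ is the total weight of the words with no equal neighbors. There are $O(n^r)$ words with $r$ distinct letters, and $n\le N$ for large $d$. Therefore

$$\mathbb E\|\mathbf Q_k-\mathbf I\|^\ell\le\sum_{r\le\ell}O\big(n^r\min\{N^{1-r},N^{-\ell/2}\}\big)=O\big(n(n/N)^{\ell/2}\big).$$

This tends to zero once $\ell>2k/\varepsilon$.

**2)** The quantity $\mathbb E\operatorname{Tr}\mathbf Q_k^\ell$ is the total weight of all words. Group the words by the partition that they induce on the $\ell$ positions. Neither move destroys a crossing $i\dots j\dots i\dots j$, so only non-crossing partitions can reduce to length one. There are at most $4^\ell$ of these, and each one that so reduces contributes at most $n^rN^{1-r}\le nM^\ell$. Every other partition contributes $O(M^\ell)$. The expected fraction of eigenvalues above $5M$ is thus at most $(4/5)^\ell+O(1/n)$. Let $d\to\infty$ and then $\ell\to\infty$. ∎

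### B.2 Separating the Smallest Eigenvalues

**Proposition B.2.** *Fix $\varepsilon>0$. If $d+1<n\le d^{3-\varepsilon}$, then with probability tending to one,*

$$\lambda_{\min}(\tilde{\mathbf K})\ge\lambda_{\min}(\mathbf K)+m/40.$$

*Proof.* We have $c_0=\frac m{2\pi}$, $c_1=\frac{m+d}4$ and $c_2=\frac{m+2d}{4\pi}$, so $c_0,c_2\le c_1$. Put $c_*=\sum_{k\ge2}c_k$ and $\sigma=\lambda_{\min}(\mathbf G+\mathbf G_2)$.

**1) ReLU model.** Choose a unit vector $\mathbf v$ supported on the first $d+2$ samples, with $\mathbf 1^\top\mathbf v=0$ and $\mathbf U^\top\mathbf v=0$. Lemma B.1, applied to those samples, and (10) give $\mathbf v^\top\mathbf G_2\mathbf v=1+o(1)$. For all $k\ge3$, Gershgorin's theorem gives $|\mathbf v^\top\mathbf G_k\mathbf v-1|\le(d+2)\delta^3=o(1)$. Hence

$$\lambda_{\min}(\mathbf F)\le c_*+o(m).\tag{11}$$

**2) ReGLU model.** Lemma B.1, (10) and (8) give $\mathbf G_k\succeq(1-o(1))\mathbf I$ uniformly in $k\ge3$. Since $\tilde{\mathbf F}\succeq\sum_kc_k\mathbf G_{k+1}$,

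$$\lambda_{\min}(\tilde{\mathbf F})\ge c_0\sigma+c_*-o(m).\tag{12}$$

If $\sigma\ge\frac15$, the claim follows, because $c_0/5>0.03m$. This covers $n\le d^{3/2}$, where Lemma B.1 gives $\sigma\ge1-o(1)$.

**3) The remaining case.** Suppose that $n>d^{3/2}$ and $\sigma<\frac15$. We improve (11). Take a unit vector $\mathbf y$ with $\mathbf y^\top(\mathbf G+\mathbf G_2)\mathbf y<\frac15$. By (10), $(\mathbf 1^\top\mathbf y)^2\le d$. Put $\mathbf z=(\mathbf 1^\top\mathbf y/n)\mathbf 1$ and $\mathbf w=\mathbf y-\mathbf z$. Then $\mathbf 1^\top\mathbf w=0$ and $1-d/n\le\|\mathbf w\|^2\le1$.

The matrix $\mathbf B=\mathbf G+\mathbf G_2-\mathbf G_0/d$ is positive semidefinite by (10). Its off-diagonal entries have mean zero, so $\mathbb E\,\mathbf 1^\top\mathbf B\mathbf 1\le2n$. Markov's inequality gives $\mathbf z^\top\mathbf B\mathbf z\le(d/n^2)\mathbf 1^\top\mathbf B\mathbf 1=o(1)$. By the triangle inequality for the seminorm defined by $\mathbf B$,

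$$\mathbf w^\top(\mathbf G+\mathbf G_2)\mathbf w=\mathbf w^\top\mathbf B\mathbf w\le\tfrac15+o(1).$$

Next, $\mathbf w^\top\mathbf G_4\mathbf w\le1+o(1)$ by (10) and Lemma B.1. For $k\ge6$, Gershgorin's theorem gives $\mathbf w^\top\mathbf G_k\mathbf w\le1+n\delta^6=1+o(1)$. Since $c_3=c_5=0$, testing $\mathbf F$ on $\mathbf w$ yields

$$\lambda_{\min}(\mathbf F)\le c_1/5+c_*-c_2+o(m).$$

Together with (12) and $c_2-c_1/5\ge(\frac1{4\pi}-\frac1{20})m>0.029m$, this proves the claim. ∎

**Leading constants.** By (6) and (8),

$$\|\mathbf F-c_0\mathbf 1\mathbf 1^\top\|\le\tfrac{m+d}2\|\mathbf G\|=O(mn/d),\tag{13}$$

so $\lambda_{\max}(\mathbf K)\sim mn/(2\pi)$ throughout the range of Theorem 3.1.

If $n\le d^{2-\varepsilon}$, then Lemma B.1, (10) and (8) give $\mathbf G_k\succeq(1-o(1))\mathbf I$ for all $k\ge2$. The vector $\mathbf v$ from step 1 attains the resulting lower bounds up to $o(m)$. Hence

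$$\lambda_{\min}(\mathbf K)\sim\frac{m+d}4-\frac m{2\pi},\qquad\lambda_{\min}(\tilde{\mathbf K})\sim\frac{m+2d}2-\frac{m+d}{2\pi}.$$

These three values agree with those that Lyu et al. obtain for the truncated kernels. Their other explicit approximations are not part of the theorem, and we do not derive them.

### B.3 The Printed Exponents Describe the Bulk

The printed bounds might instead be read as statements about the bulk of the spectrum, with $o(n)$ outliers discarded. When $n=o(d^2)$, the bound $\kappa(\tilde{\mathbf K})=O(n/d^2)$ still fails, since a condition number is at least one. When $d^2=O(n)$, this reading is correct.

**Proposition B.3.** *If $d^2=O(n)$, then all but one eigenvalue of $\mathbf K$ are $O(mn/d)$, and all but $o(n)$ eigenvalues of $\tilde{\mathbf K}$ are $O(mn/d^2)$. With these exceptions discarded, the condition numbers are $O(n/d)$ and $O(n/d^2)$.*

*Proof.* **1) ReLU model.** The claim follows from (13) and rank-one interlacing.

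**2) ReGLU model.** Since $\operatorname{Tr}\tilde{\mathbf F}=O(mn)$, only $O(d^2)$ eigenvalues exceed $mn/d^2$. This settles the case $n>d^{5/2}$.

For $n\le d^{5/2}$ and $k\ge3$, Lemma B.1 together with (6), (8) and (10) gives

$$\|\mathbf G_k\|\le\|\mathbf G_3\|\le\|\mathbf Q_3\|+3\|\mathbf G\|/d=O(n/d^2).$$

The remaining part of $\tilde{\mathbf F}$ is $\tilde c_0\mathbf G+\tilde c_1\mathbf G_2$. It differs from $\tilde c_1\frac{d-1}d\mathbf Q_2$ by a matrix of rank at most $d+1=o(n)$. By part 2 of Lemma B.1 and interlacing, all but $o(n)$ of its eigenvalues are $O(mn/d^2)$. Adding the terms with $k\ge3$ preserves this bound.

Dividing by the smallest eigenvalues, which are $\Theta(m)$ by Theorem 3.1, gives the condition numbers. ∎
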